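\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\renewcommand\theAssumption{\Alph{Assumption}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\def\bvartheta{\bm{\vartheta}}
\def\btheta{\bm{\theta}}
\def\bnu{\bm{\nu}}
\def\bOmega{\bm{\Omega}}
\def\E{\mathbb{E}}

\begin{document}

\title{Worst-Case Limits of Multi-Signal Calibration for Inertial Sensors with Gauss-Markov Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic error of an inertial sensor is commonly described by a white noise plus $m$ Gauss-Markov processes, whose parameters change from one calibration replicate to the next. Multi-signal approaches pool the replicates into one fixed model for the navigation filter. In this work we determine how reliable such a model can be when calibration data are unlimited. Suppose that each correlation time varies within a factor $R$. The best time-invariant linear model with $n\ge m$ states then misreports the variance of linear navigation errors by a factor whose worst case, over sensors and errors, is exactly a Zolotarev constant depending on $R$ and $\lfloor n/m\rfloor$. For $n<2m$ this constant is $(1+R)/(2\sqrt R)$, and a rescaled average of the individual calibrations attains it. If the spectra of the replicates are only known to lie within a factor $e$ of their mean, the guaranteed gain over the worst single replicate, on a logarithmic scale, is of order $n/m$, and there is none for $n<2m$. Finally, we construct sensors with arbitrarily similar replicates for which the target of the Average Wavelet Variance estimator discards a slow process common to all replicates. This happens for three usual weighting matrices when the parameter space allows both fitted processes to be fast. During an outage, the resulting filter is worse by an arbitrarily large factor than the filter calibrated on any single replicate.
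\end{abstract}

\begin{IEEEkeywords}
Generalized Method of Wavelet Moments, Inertial Sensor Calibration, Near-Stationarity, Kalman Filter, Lower Bounds, Rational Approximation
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{nertial} sensors carry the navigation solution of a vehicle whenever satellite positioning is unavailable. The Kalman filter that processes their readings needs a model of their stochastic error, both to remove its predictable part and to report the uncertainty due to the rest. For low-cost devices this model is typically the sum of a White Noise (WN) and a few first-order Auto-Regressive (AR1), or Gauss-Markov, processes. Its parameters are obtained from static recordings through the Allan variance \cite{elsheimy} or the Generalized Method of Wavelet Moments (GMWM) \cite{guerrier}, which matches the empirical Wavelet Variance (WV) to that of the model.

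Repeated recordings of one device often give different parameter values. Radi et al.\ \cite{radi} and Bakalli et al.\ \cite{bakalli} account for this with a \textit{near-stationary} framework, in which the parameter of each replicate is drawn from an unspecified distribution $G$. Bakalli et al.\ compare the average of the individual estimates (AGMWM) with the fit to the Average WV (AWV). They show that the latter coincides with the earlier multi-signal GMWM, and they recommend it. In their case study the AWV model gives confidence intervals with nearly nominal coverage, whereas several single-replicate models do not. This raises two questions: how reliable can \textit{any} fixed model be for a near-stationary sensor, and does the AWV come close to that limit?

Several lines of work bear on the first question. In time series analysis it is well known that a mixture of AR1 spectra need not have finite order \cite{robinson,granger}. In navigation integrity, an ordering of spectra is known to transfer to the error variances of linear estimators \cite{langel}, and Garc\'ia Crespillo et al.\ \cite{crespillo} found the tightest single Gauss-Markov bound for one process with an uncertain correlation time. Their bound must cover every parameter value, so it does not say what can be gained by learning $G$ or by adding states. In approximation theory, a mixture of AR1 spectra is a Markov function, whose rate of rational approximation is due to Gonchar \cite{gonchar}. The best bounds on the relative error at a given order that we know of are those of Beckermann, Bisch and Luce \cite{bbl}. They cover one interval of poles, and a factor of two separates them from the known lower bound \cite[Sec.~2.1]{bbl}.

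In this work we answer both questions for sensors with a WN and $m$ AR1 processes, and for time-invariant linear models with $n\ge m$ states. When each correlation time varies within a factor $R$, Theorem~\ref{thm:exact} gives the exact worst-case factor by which the best model misreports error variances. Its proof closes the gap just mentioned and shows that, in the worst case, states cannot be shared between processes. When the replicates are only known to have similar spectra, Theorem~\ref{thm:gain} shows that the guaranteed gain from pooling grows only linearly with $n/m$. Theorem~\ref{thm:awv} answers the second question in the negative. On a parameter space that allows two fast processes, the AWV can lose a slow process that every single replicate recovers.

The paper is organized as follows. Sec.~\ref{sec:limits} describes the framework and proves the limits that apply to every calibration method. Sec.~\ref{sec:case} studies the AWV and its impact on navigation through an analytical example. Sec.~\ref{sec:conclusion} concludes.

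\section{Limits of Multi-Signal Calibration}
\label{sec:limits}

\subsection{Near-Stationary Framework}

As in \cite{bakalli}, the $i^{th}$ of $K$ replicates is a zero-mean signal $(X^{(i)}_t)$ of length $T$ with parameter $\bvartheta_i\overset{iid}{\sim}G$, where $G$ is called the \textit{internal sensor model}. Given its parameter, a signal is the sum of independent stationary processes: a WN of variance $\sigma^2\ge0$, and $m\ge1$ AR1 processes with coefficients $\phi_l\in(0,1)$ and innovation variances $\eta_l^2>0$. In the variable $x:=4\sin^2(\omega/2)\in[0,4]$, its spectrum is
\begin{equation}
S_{\bvartheta}(x)=\sigma^2+\sum_{l=1}^m\frac{q_l}{x+u_l},
\label{eq:spectrum}
\end{equation}
where $q_l:=\eta_l^2/\phi_l$ and $u_l:=(1-\phi_l)^2/\phi_l$. Every pair $q_l,u_l>0$ arises in this way. We call $\tau_l:=u_l^{-1/2}$ the correlation time, since $\tau_l\sim-1/\log\phi_l$ as $\phi_l\to1$. We write $\langle F\rangle:=\pi^{-1}\int_0^\pi F\,d\omega$, so that the variance of the signal is $\langle S_{\bvartheta}\rangle$.

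During a mission the sensor draws a new parameter from $G$. The second moments of its error $(X_t)$ are therefore those of the mean spectrum $\bar S:=\E[S_{\bvartheta}]$.

\subsection{Fixed-Model Approaches}

Let $\mathcal M_n$ be the set of ratios of real polynomials in $x$, both of degree at most $n$, that are finite and positive on $[0,4]$. These are the positive spectra of ARMA$(n,n)$ processes, that is, of time-invariant linear noise models with $n$ states. The \textit{distortion} of a model $r\in\mathcal M_n$ and the best distortion at order $n$ are
\begin{align*}
D_G(r)&:=\max_{x\in[0,4]}\max\left\{\frac{\bar S(x)}{r(x)},\frac{r(x)}{\bar S(x)}\right\},\\
D_n(G)&:=\inf_{r\in\mathcal M_n}D_G(r).
\end{align*}

The distortion is the largest factor by which $r$ misreports the variance of a linear navigation error. Indeed, an error $\sum_th_tX_t$ with fixed coefficients and transfer function $h$ has mean square $\langle|h|^2\bar S\rangle$, while the model reports $\langle|h|^2r\rangle$. Their ratio lies between $1/D_G(r)$ and $D_G(r)$. Conversely, consider an unaided vehicle turning at the constant rate $\omega$, whose two horizontal accelerometers have independent errors $X_t,X'_t$ with mean spectrum $\bar S$. They cause the complex velocity error $\sum_{t=1}^Ne^{\mathrm i\omega t}(X_t+\mathrm iX'_t)$. Its mean square, divided by $2N$, is a Fej\'er mean and tends to the value of $\bar S$ at $\omega$. Every value of $\bar S/r$ is thus approached in some turn.

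A lower bound on $D_n(G)$ applies to every outcome of every estimator with values in $\mathcal M_n$, whatever $K$ and $T$. We compare it with three approaches, each taken in the limit of unlimited data. The first uses a single replicate, and its worst outcome is measured by
\[
\Delta(G):=\max_{\bvartheta\in\operatorname{supp}G}\log D_G(S_{\bvartheta}).
\]
The second is the AGMWM computed in the coordinates $\sigma^2$, $q_l$ and $q_l/u_l=\eta_l^2/(1-\phi_l)^2$. If the individual estimates are consistent and confined to a compact set, then by the law of large numbers its limit as $K,T\to\infty$ is
\begin{equation}
r^\circ(x):=\E[\sigma^2]+\sum_{l=1}^m\frac{\E[q_l]}{x+u_l^\circ},
\quad u_l^\circ:=\frac{\E[q_l]}{\E[q_l/u_l]}.
\label{eq:average}
\end{equation}
The third is the AWV, which is studied in Sec.~\ref{sec:case}.

\subsection{Worst-Case Properties}

Our results use the following assumptions.

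\begin{Assumption}[Error Model]
\label{as:model}
$G$ is supported on a compact set of parameters of the model \eqref{eq:spectrum}.
\end{Assumption}

\begin{Assumption}[Correlation Times]
\label{as:times}
For each $l$, the correlation time $\tau_l$ lies almost surely in an interval whose endpoints have ratio $R>1$.
\end{Assumption}

\begin{Assumption}[Similar Replicates]
\label{as:similar}
$0<\Delta(G)\le1$.
\end{Assumption}

Assumption~\ref{as:model} is in force throughout. Assumption~\ref{as:times} places no restriction on the variances, on the dependence between parameters, or on the position of the intervals. Assumption~\ref{as:similar} constrains the spectra only, and describes replicates whose WV plots look alike.

To state the first result, let $k\ge1$ and define
\begin{equation}
z_k:=\min_{y_i>0}\ \max_{1/R\le y\le1}|B(y)|,\quad
B(y):=\prod_{i=1}^{2k}\frac{y_i-y}{y_i+y},
\label{eq:zolotarev}
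\end{equation}
as well as
\[
\Gamma_k(R):=\left(\frac{1+z_k}{1-z_k}\right)^2 .
\]
Problem \eqref{eq:zolotarev} was solved by Zolotarev (see \cite{wachspress,bt}). We use two properties of the optimal $B$: its zeros $y_i$ are distinct points of $(1/R,1)$, and it takes the values $\pm z_k$ with alternating signs at $2k+1$ points of $[1/R,1]$. For $k=1$, the function $(1+B)/(1-B)$ is a multiple of $y+1/(Ry)$, and the ratio of its extremes on $[1/R,1]$ is
\[
\Gamma_1(R)=\frac{1+R}{2\sqrt R}.
\]

\begin{Theorem}
\label{thm:exact}
Let $n\ge m\ge1$, $R>1$ and $k:=\lfloor n/m\rfloor$. Taking the supremum over all $G$ that satisfy Assumptions \ref{as:model} and \ref{as:times}, we have that
\[
\sup_G D_n(G)=\Gamma_k(R).
\]
The upper bound is achieved by a WN plus at most $mk$ AR1 processes. The supremum is approached by distributions that are uniform on $k+1$ parameter values.
\end{Theorem}

The proof rests on two lemmas. The first treats one process. Its part (i) is essentially \cite[Thm.~2.1]{bbl}, and we give a short proof of the two-sided form that we need. Part (ii) is the matching example.

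\begin{Lemma}
\label{lem:one}
Let $a>0$ and $b:=R^2a$, and consider the functions $f(x)=\int(x+u)^{-1}d\mu(u)$, where $\mu\ne0$ is a finite positive measure on $[a,b]$.

(i) For each such $f$ there is a function $r$ of the same form, with at most $k$ atoms, such that $\Gamma_k^{-1}\le f/r\le\Gamma_k$ on $[0,\infty)$.

(ii) There is such a function $f_*$, with $k+1$ atoms, that has the following property. If a real rational function $\rho$ with at most $k$ poles in $\mathbb C\setminus\{0\}$, counted with multiplicity, satisfies $f_*/D\le\rho\le Df_*$ on $(0,\infty)$, then $D\ge\Gamma_k$.
\end{Lemma}

\begin{proof}
The function $y(x):=\sqrt{(x+a)/(x+b)}$ maps the Riemann sphere minus $[-b,-a]$ conformally onto the half-plane $\operatorname{Re}y>0$, and it maps $[0,\infty]$ onto $[1/R,1]$. Let $B$ be optimal in \eqref{eq:zolotarev}, and define $x_i>0$ by $y(x_i)=y_i$.

(i) We may assume that the support of $\mu$ has more than $k$ points. Put $W(u):=\prod_{i=1}^{2k}(u+x_i)$. The $k$-point Gauss rule for $d\mu/W$ has nodes $v_p\in[a,b]$ and weights $w_p>0$, and it is exact up to degree $2k-1$. Applying it to $W(u)/(u+x_i)$ shows that
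\[
r(x):=\sum_{p=1}^k\frac{w_pW(v_p)}{x+v_p}
\]
agrees with $f$ at every $x_i$. Off the real axis, $f$ and $r$ have non-zero imaginary parts of the same sign. On the real axis outside $[-b,-a]$, and at infinity, their ratio is positive. Hence $f/r$ is analytic on the slit sphere and omits $(-\infty,0]$. It follows that
\[
\psi:=\frac{\sqrt{f/r}-1}{\sqrt{f/r}+1},
\]
seen as a function of $y$, maps the half-plane into the unit disk and vanishes at each $y_i$. By the Schwarz lemma $|\psi|\le|B|$. Thus $|\psi|\le z_k$ for $x\ge0$, which is the claim.

(ii) Let $Z:=(1+B)/(1-B)$. This rational function has degree $2k$, has positive real part for $\operatorname{Re}y>0$, and is odd because $B(-y)=1/B(y)$. The same holds for $1/Z$. The poles of both are therefore simple, lie on the extended imaginary axis and have positive residues, as in Foster's reactance theorem \cite{foster}. Since $B(0)=B(\infty)=1$, we obtain
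\[
Z=\frac{\alpha_0}{y}+\alpha_ky+\sum_{p=1}^{k-1}\frac{\alpha_py}{y^2+\beta_p},
\quad
\frac1Z=\sum_{p=1}^{k}\frac{\alpha'_py}{y^2+\beta'_p},
\]
with all constants positive. Dividing both by $y(x+b)$ gives
\begin{align*}
f_*&:=\frac{\alpha_0}{x+a}+\frac{\alpha_k}{x+b}+\sum_{p=1}^{k-1}\frac{\alpha_p}{x+a+\beta_p(x+b)},\\
r_*&:=\sum_{p=1}^{k}\frac{\alpha'_p}{x+a+\beta'_p(x+b)}.
\end{align*}
Thus $f_*$ has $k+1$ atoms in $[a,b]$, and $f_*/r_*=Z^2$ alternates between $\Gamma_k$ and $1/\Gamma_k$ at $2k+1$ points of $[0,\infty]$.

Let $\rho$ be as in the statement. It is bounded at $0$ and vanishes at infinity, so the numerator of $\rho-r_*$ has degree at most $2k-1$. If $D<\Gamma_k$, then $(\rho-r_*)/f_*$ has strictly alternating signs at the $2k+1$ points. Hence $\rho-r_*$ is not identically zero and has $2k$ zeros in $(0,\infty)$, which is impossible.
\end{proof}

The function $r_*$ is Zolotarev's approximant of $\{(x+a)(x+b)\}^{-1/2}$, whose error gives the lower bound quoted in \cite{bbl}. On a logarithmic scale, $f_*$ is the reflection of $r_*$ through that function. It is still a mixture of AR1 spectra, and it lies exactly twice as far from $r_*$.

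The second lemma shows that one state cannot serve two distant time scales.

\begin{Lemma}
\label{lem:scales}
Let $G_t$, $0<t<1$, have mean spectra $\bar S_t$. Suppose that for $l=1,\dots,L$ there are constants $A_{l,t}>0$ and a continuous $f_l>0$ such that $\bar S_t(t^lx)/A_{l,t}\to f_l(x)$ for every $x>0$ as $t\to0$. If $D>\liminf_{t\to0}D_n(G_t)$, then there are real rational functions $\rho_l$ with
\[
f_l/D\le\rho_l\le Df_l\quad\text{on }(0,\infty)
\]
that have, in total, at most $n$ poles in $\mathbb C\setminus\{0\}$.
\end{Lemma}

\begin{proof}
Along a sequence $t\to0$, choose $r_t\in\mathcal M_n$ with distortion at most $D$, and let $W_t$ be its denominator. Write
\[
r_t(t^lx)/A_{l,t}=P_{l,t}(x)/W_{l,t}(x),
\]
where $W_{l,t}(x)$ is a multiple of $W_t(t^lx)$ whose coefficient vector has norm one. The polynomials $P_{l,t}$ have degree at most $n$ and stay bounded at $x=1,\dots,n+1$, so their coefficients are bounded. Along a subsequence, $P_{l,t}\to P_l$ and $W_{l,t}\to W_l\ne0$ for all $l$. The function $\rho_l:=P_l/W_l$ satisfies the stated inequalities off the zeros of $W_l$, and hence on all of $(0,\infty)$.

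By Hurwitz's theorem, a non-zero root of $W_l$ of multiplicity $p$ is the limit of $t^{-l}$ times $p$ roots of $W_t$. These roots have modulus of exact order $t^l$, so for small $t$ different values of $l$ use different roots. Since $W_t$ has at most $n$ roots, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Under Assumption~\ref{as:times}, Lemma~\ref{lem:one}(i) applies to each function $\E[q_l/(x+u_l)]$. Adding the $m$ approximants and $\E[\sigma^2]$ gives a model with at most $mk\le n$ AR1 processes. All terms are non-negative, so its distortion is at most $\Gamma_k$.

For the lower bound, write the function of Lemma~\ref{lem:one}(ii), with $a=1$, as $f_*(x)=\sum_{i=0}^kw_i/(x+v_i)$. Let $G_t$ be uniform on the $k+1$ parameters with spectra
\[
1+(k+1)\sum_{l=1}^m\frac{t^{l/2}w_i}{x+t^lv_i},\qquad i=0,\dots,k.
\]
It satisfies Assumptions \ref{as:model} and \ref{as:times}, and
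\[
t^{l/2}\bar S_t(t^lx)=t^{l/2}+\sum_{l'=1}^mt^{(l-l')/2}f_*(t^{l-l'}x).
\]
As $t\to0$, the terms with $l'<l$ vanish because $f_*$ is bounded, and those with $l'>l$ vanish because $xf_*(x)$ is bounded. The limit is therefore $f_*(x)$ for every $l$. Take any $D>\liminf D_n(G_t)$. Since $m(k+1)>n$, one of the functions $\rho_l$ of Lemma~\ref{lem:scales} has at most $k$ poles in $\mathbb C\setminus\{0\}$. Lemma~\ref{lem:one}(ii) gives $D\ge\Gamma_k$, which concludes the proof.
\end{proof}

The approaches of \cite{bakalli} keep the order of the individual models, so that $n=m$. In this case the limit is reached by simple averaging.

\begin{Proposition}
\label{prop:average}
Under Assumptions \ref{as:model} and \ref{as:times}, the model \eqref{eq:average} satisfies
\[
\bar S\le r^\circ\le\frac{(1+R)^2}{4R}\,\bar S .
\]
Hence $r^\circ/\Gamma_1(R)$ attains the bound of Theorem~\ref{thm:exact} for all $m\le n<2m$.
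\end{Proposition}

\begin{proof}
It suffices to treat one AR1 term. Put $s:=1/u\in[s_0,s_1]$ with $s_1=R^2s_0$, and weight $G$ by $q/\E[q]$. Under this law $s$ has mean $s^\circ:=1/u^\circ$, and we must compare the mean of $g(s):=s/(1+xs)$ with $g(s^\circ)$. Since $g$ is concave, this mean is at most $g(s^\circ)$. It is also at least the value at $s^\circ$ of the chord of $g$, namely
\[
\frac{s^\circ+xs_0s_1}{(1+xs_0)(1+xs_1)} .
\]
With $w:=x\sqrt{s_0s_1}$, the ratio of this value to $g(s^\circ)$ is
\[
\frac{(1+xs_0s_1/s^\circ)(1+xs^\circ)}{(1+xs_0)(1+xs_1)}
\ge\frac{(1+w)^2}{1+(R+R^{-1})w+w^2}.
\]
The right side is smallest at $w=1$, where it equals $4R/(1+R)^2$.
\end{proof}

Theorem~\ref{thm:exact} also determines the loss in precision. Consider all problems in which a finite linear combination of the $X_t$ is estimated from finitely many others that do not determine it. Let $L_G(r)$ be the supremum, over these problems, of the mean squared error of the linear estimator that is optimal for $r$, divided by that of the linear estimator that is optimal for $\bar S$.

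\begin{Corollary}
\label{cor:precision}
In the setting of Theorem~\ref{thm:exact}, we have that
\[
\sup_G\inf_{r\in\mathcal M_n}L_G(r)=\tfrac14\left(\Gamma_k+\Gamma_k^{-1}\right)^2 .
\]
\end{Corollary}

\begin{proof}
Let $\kappa:=\max(\bar S/r)/\min(\bar S/r)$. Since $\mathcal M_n$ is closed under scaling, $\inf_r\kappa=D_n(G)^2$. It is thus enough to check that $L_G(r)=(\kappa+1)^2/(4\kappa)$, a bound that goes back to Cleveland \cite{cleveland}. Let $e$ and $e_0$ be the errors of the two estimators. Then $e-e_0$ is orthogonal to $e$ under $r$ and to $e_0$ under $\bar S$. Under $\bar S$, the cosine between $e$ and $e-e_0$ therefore equals $(1-\E e_0^2/\E e^2)^{1/2}$, and Wielandt's inequality bounds it by $(\kappa-1)/(\kappa+1)$. This gives the upper bound.

Conversely, diagonalize simultaneously the $N\times N$ covariance matrices of $r$ and $\bar S$. The extreme eigenvectors give variables $U_1,U_2$ that are orthonormal under $r$, and orthogonal with variances $\lambda_1\ge\lambda_2$ under $\bar S$. Estimating $U_1-U_2$ from $U_1+U_2$ gives the ratio $(\lambda_1+\lambda_2)^2/(4\lambda_1\lambda_2)$. The Fej\'er means used above show that $\lambda_1/\lambda_2\to\kappa$ as $N\to\infty$.
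\end{proof}

Similar WV plots do not imply similar correlation times, because a weak process can move without changing the spectrum much. We therefore replace Assumption~\ref{as:times} by Assumption~\ref{as:similar} and ask how much pooling can improve on a single replicate.

\begin{Theorem}
\label{thm:gain}
Let $n\ge m\ge1$ and $k:=\lfloor n/m\rfloor$. Taking the supremum over all $G$ that satisfy Assumptions \ref{as:model} and \ref{as:similar}, we have that
\[
\frac1k\le\sup_G\frac{\log D_n(G)}{\Delta(G)}\le\min\left\{1,\frac Ck\right\},
\]
where $C$ is an absolute constant. The lower bound is approached by distributions that are uniform on $k+1$ values and have $\Delta(G)\to0$.
\end{Theorem}

\begin{proof}
For the lower bound, let $K:=k+1$, $L:=Km>n$, $0<h<1/k$ and $\psi_l(x):=t^l/(x+t^l)$ for $l=1,\dots,L$. Let $G_t$ be uniform on the $K$ models
\[
S_i:=1+h\Big(i-\frac{K+1}2+K\sum_{l\equiv i\ (\mathrm{mod}\ K)}\psi_l\Big),
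\]
$i=1,\dots,K$, each of which is a WN plus $m$ AR1 processes. Their mean is $\bar S_t=1+h\sum_l\psi_l$. Because $1\ge\psi_1\ge\dots\ge\psi_L\ge0$, the quantity $(S_i-\bar S_t)/h$ is a convex combination of the numbers
\[
i-\frac{K+1}2+K\,\#\{l\le p:\ l\equiv i\}-p,\quad 0\le p\le L.
\]
These all lie in $[-k/2,k/2]$. As $\bar S_t\ge1$, we get $\Delta(G_t)\le-\log(1-hk/2)$.

On the other hand, $\bar S_t(t^lx)\to1+h(l-1)+h/(1+x)$. Take any $D>\liminf D_n(G_t)$. Since $L>n$, some $\rho_l$ in Lemma~\ref{lem:scales} has no pole in $\mathbb C\setminus\{0\}$. Being bounded at $0$ and at infinity, it is constant, and so
\[
D^2\ge\frac{1+hl}{1+h(l-1)}\ge1+\frac h{1+hL}.
\]
Letting $h\to0$ gives the ratio $1/k$.

The upper bound $1$ holds because $S_{\bvartheta}\in\mathcal M_n$, so we may assume that $k$ exceeds a large absolute constant. Fix a spectrum $S_0$ from the support of $G$ and put $g:=S_{\bvartheta}/S_0-1$. This function is rational of degree at most $2m$ in $x$, and $|g|\le e^{2\Delta}-1\le7\Delta$ on $[0,4]$. With $z=e^{\mathrm i\omega}$, so that $x=2-z-1/z$, write
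\[
g=g_0+g^+(z)+g^+(1/z),\qquad g^+(z)=\sum_{p\ge1}g_pz^p .
\]
As a function of $z$, $g$ has at most $2m$ poles in the unit disk. By Kronecker's theorem the Hankel matrix $(g_{p+p'+1})_{p,p'\ge0}$ has rank at most $2m$, and its norm is at most $\max|g|$ (see \cite{peller}, also for the next step). Now
\[
(g^+)'(z)=\sum_{p,p'\ge0}g_{p+p'+1}z^{p+p'} .
\]
The singular value decomposition writes this as a sum of at most $2m$ products of two unit vectors of the Hardy space $H^2$, with coefficients at most $7\Delta$. Hence $\|(g^+)'\|_{H^1}\le14m\Delta$. By convexity the same bound holds for $\bar g:=\E[g]=\bar S/S_0-1$.

Pekarskii's theorem \cite{pekarskii} states that a function $F$ with $F'\in H^1$ can be approximated uniformly on the closed disk, by a rational function of degree at most $d\ge1$, within $C_1\|F'\|_{H^1}/d$, where $C_1$ is absolute. Apply it to $\bar g^+$ with $d:=\lfloor(n-m)/2\rfloor\ge km/4$. Averaging the approximant with the function that has the conjugate coefficients gives a real rational $\chi$ of degree at most $2d$, with error at most $56C_1\Delta/k$. The function $\chi(z)+\chi(1/z)$ is rational in $x$ of degree at most $2d$. Therefore
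\[
r:=S_0\,\{1+\bar g_0+\chi(z)+\chi(1/z)\}
\]
has degree at most $m+2d\le n$ in $x$. Since $S_0\le e\bar S$, it satisfies $|r/\bar S-1|\le112eC_1\Delta/k$. For large $k$ this is at most $1/2$, so $r\in\mathcal M_n$ and $\log D_G(r)\le224eC_1\Delta/k$.
\end{proof}

\subsection{Discussion}

In both theorems the limit is set by the number of states per process, and further replicates cannot lower it. For $R=2$, $4$, $10$ and $100$, the factor $\Gamma_1$ equals $1.06$, $1.25$, $1.74$ and $5.05$. It does not improve until the order is doubled, even if general ARMA models are allowed. The classical identity $\Gamma_2=\Gamma_1\circ\Gamma_1$ (see \cite{wachspress}) then gives $1.0004$, $1.006$, $1.04$ and $1.35$. Further states help exponentially fast, since $z_k\le2\exp\{-\pi^2k/\log(4R)\}$ \cite{bt}. Precision suffers less than reported uncertainty for moderate $R$. At $R=4$ and $n=m$, variances can be misreported by $25\%$, while Corollary~\ref{cor:precision} limits the loss in mean squared error to about $5\%$.

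For $R=1+\delta$ we have $\Gamma_1\le1+\delta^2/8$, so pooling turns a first-order variation of the parameters into a second-order error. Theorem~\ref{thm:gain} shows that similarity of the spectra alone cannot guarantee this benefit. For $n<2m$ there are sensors with two parameter values on which the best model improves on either replicate by an arbitrarily small fraction.

The lower bounds use long and widely separated correlation times, so a given sensor may allow a smaller distortion. They concern time-invariant noise models, and they do not cover filters that learn the parameter during the mission.

\section{Case Study - Impact of the AWV on Navigation}
\label{sec:case}

We now compare the AWV with these limits. In this section $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. With $N_j:=2^{j-1}$, the Haar WV of a spectrum $S$ is
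\[
\nu_j(S):=\langle H_jS\rangle,\qquad
H_j:=\frac{\sin^4(N_j\omega/2)}{N_j^2\sin^2(\omega/2)},
\]
for $j=1,\dots,J$. Here $\langle H_j\rangle=2^{-j}$ and $\sum_jH_j\le1$. Up to an additive constant, the criterion of \cite{bakalli} is the one in
\begin{equation}
\btheta_0\in\argmin_{\btheta\in\bm\Theta}\|\bnu(\bar S)-\bnu(S_{\btheta})\|^2_{\bOmega},
\label{eq:awv}
\end{equation}
where $\|\bm d\|_{\bOmega}^2:=\bm d^{\intercal}\bOmega\bm d$ and $\bm\Theta$ is a compact set of parameters of \eqref{eq:spectrum}. This $\btheta_0$ is the target of both the AWV and the multi-signal GMWM.

For a Gaussian signal, the asymptotic covariance matrix $\bm V(S)$ of the empirical WV has entries $2\langle H_jH_{j'}S^2\rangle$ \cite{percival,guerrier}. We consider the population versions of the three weighting matrices suggested in \cite{bakalli}:
\begin{equation}
\E[\bm V(S_{\bvartheta})^{-1}],\quad
\E[\{\diag\bm V(S_{\bvartheta})\}^{-1}],\quad\bm I.
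\label{eq:weights}
\end{equation}
The following lemma describes how they weight the scales.

\begin{Lemma}
\label{lem:weights}
Let $S$ be a mixture of spectra \eqref{eq:spectrum}, and let $x_j$ be the value of $x$ at $\omega=\pi/N_j$. Then
\[
\nu_j(S)\asymp2^{-j}S(x_j),\qquad V_{jj}(S)\asymp2^j\nu_j(S)^2 .
\]
Moreover, for every bounded $F$ and every $j\le J$,
\[
\frac{\nu_j(F)^2}{V_{jj}(S)}\le\|\bnu(F)\|^2_{\bm V(S)^{-1}}\le\tfrac12\langle(F/S)^2\rangle .
\]
\end{Lemma}

\begin{proof}
Write $N:=N_j$ and $s:=S(x_j)$. Since $S$ decreases and $xS$ increases, $S\le s(1+x_j/x)$, where $x_j\le\pi^2/N^2$. We have $H_j\le1$ and $H_j/x\le N^2/4$. Also $\langle H_j/x\rangle\le N/2$, because $H_j/x$ is the squared gain of a filter with $2N-1$ coefficients in $[0,1/2]$. Hence $H_jS\le Cs$, $\nu_j\le Cs/N$ and $V_{jj}\le Cs^2/N$. For $\pi/(2N)\le\omega\le\pi/N$ we have $H_j\ge\pi^{-2}$ and $S\ge s$, which gives the reverse bounds on $\nu_j$ and $V_{jj}$. Finally,
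\[
\|\bnu(F)\|^2_{\bm V(S)^{-1}}=\max_H\frac{\langle HF\rangle^2}{2\langle H^2S^2\rangle},
\]
where $H\ne0$ ranges over the span of $H_1,\dots,H_J$. Taking $H=H_j$ gives the lower bound, and the Cauchy-Schwarz inequality gives the upper bound.
\end{proof}

With the first two matrices, the AWV is therefore reliable at scales $2^j$ well below $(R-1)^{-4}$.

\begin{Proposition}
\label{prop:safe}
Under Assumptions \ref{as:model} to \ref{as:similar} with $R=1+\delta\le2$, let $\bm\Theta$ contain the parameter of $r^\circ$, and let $\bOmega$ be one of the first two matrices in \eqref{eq:weights}. Then, for all $j\le J$,
\[
\left|\frac{\nu_j(S_{\btheta_0})}{\nu_j(\bar S)}-1\right|\le C\delta^2\,2^{j/2}.
\]
\end{Proposition}

\begin{proof}
By Proposition~\ref{prop:average}, $|r^\circ-\bar S|\le\delta^2\bar S/4$, and by Assumption~\ref{as:similar}, $S_{\bvartheta}\asymp\bar S$. Lemma~\ref{lem:weights} bounds the criterion at $r^\circ$ by $C\delta^4$ for the first matrix, and by $C\delta^4\sum_j2^{-j}$ for the second. By the same lemma, the criterion at $\btheta_0$ is at least $c2^{-j}$ times the squared relative error at level $j$.
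\end{proof}

To see what happens at larger scales, take $m=2$ and $0<\delta\le1$. Let $G$ be uniform on two models, with spectra $S_+$ and $S_-$, each consisting of
\begin{itemize}
\item a WN of variance $1$;
\item a fast AR1 with innovation variance $1$ and coefficient $\phi_\pm:=1/2\pm\delta/16$;
\item a slow AR1 with process variance $v$ and correlation time $\tau$, which is the same in both models.
\end{itemize}
On $[7/16,9/16]$, the derivatives in $\phi$ of the logarithms of the correlation time and of the AR1 spectrum are at most $32/7$ in absolute value. Since $4\delta/7\le\log(1+\delta)$, Assumption~\ref{as:times} holds with $R=1+\delta$, and
\begin{equation}
(1+\delta)^{-1}\le S_+/S_-\le1+\delta .
\label{eq:close}
\end{equation}
Thus Assumption~\ref{as:similar} holds, either replicate has distortion at most $1+\delta$, and $r^\circ$ has distortion at most $1+\delta^2/4$. Let $\btheta^f$ be the parameter with WN variance $1$ and two AR1 processes with coefficients $\phi_-,\phi_+$ and innovation variances $1/2$. Its spectrum is $\bar S$ without the slow process.

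For navigation, consider a straight flight in which exact velocity aiding reveals the accelerometer errors $X_t$ for $-M<t\le0$. An outage of $N\le M$ samples follows. The final velocity error is $Y-\hat Y$, where $Y:=X_1+\dots+X_N$ and $\hat Y$ is the best linear predictor of $Y$ under the model used by the Kalman filter.

\begin{Theorem}
\label{thm:awv}
There is an absolute constant $c_0>0$ with the following property. In the example above, let $0<v\le c_0\delta^4$, $\tau\ge1/v$ and $J\ge6$. Let $\bm\Theta$ contain $\btheta^f$, and let $\bOmega$ be any of the matrices in \eqref{eq:weights}. Then every minimizer in \eqref{eq:awv} satisfies:

(i) both of its AR1 coefficients are smaller than $3/4$;

(ii) $D_G(S_{\btheta_0})\ge cv\tau$, and $\nu_j(\bar S)\ge cv\tau\,\nu_j(S_{\btheta_0})$ whenever $2^j\ge\tau$;

(iii) for an outage of $N:=\lfloor\sqrt{\tau/v}\rfloor$ samples, whether the true spectrum is $S_+$ or $S_-$, the mean squared error of its filter is at least $c\sqrt{v\tau}$ times that of the filter based on either replicate.
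\end{Theorem}

The proof requires one more lemma, which shows that keeping a slow process has a cost at the first scales.

\begin{Lemma}
\label{lem:misfit}
In the example above with $\tau\ge4$, let $\btheta$ be a WN plus two AR1 processes with coefficients $\phi_1$ and $\phi_2\ge3/4$. Then
\[
\max_{j\le6}|\nu_j(\bar S)-\nu_j(S_{\btheta})|\ge c\delta^2 .
\]
\end{Lemma}

\begin{proof}
Summing autocovariances shows that an AR1 with unit innovation variance has WV
\[
e_j(\phi)=\frac{N_j-3\phi-N_j\phi^2+4\phi^{N_j+1}-\phi^{2N_j+1}}{2N_j^2(1-\phi)^3(1+\phi)} .
\]
The value $\phi=0$ corresponds to the WN. The numerator has a triple zero at $1$, so for a unit vector $\bm\alpha\in\mathbb R^6$,
\[
p(\phi):=(1+\phi)\sum_{j\le6}\alpha_je_j(\phi)
\]
is a polynomial. It is not zero, since the numerators have distinct degrees. The polynomial $(1-\phi)^3p$ involves only the nine exponents $0,1,2,3,5,9,17,33,65$. By Descartes' rule of signs, if $p$ vanishes at $0$ to order at least $o\in\{0,1,2\}$, then $p$ has at most $5-o$ positive zeros, counted with multiplicity.

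Consider the triples $(\bm\alpha,\bm\zeta,\phi)$ with $\zeta_1\in[0,1]$, $\zeta_2,\zeta_3,\zeta_4\in[7/16,1]$ and $\phi\in[7/16,9/16]$, such that $p$ is divisible by the monic polynomial with roots $0,\zeta_1,\dots,\zeta_4$. They form a compact set. The value of the quotient at $\phi$ is continuous on this set, and by the zero count it never vanishes. Hence, on this set,
\begin{equation}
|p(\phi)|\ge c\prod_{i=1}^4|\phi-\zeta_i| .
\label{eq:quotient}
\end{equation}

Let $\phi_s$ be the coefficient of the slow process, so that $\phi_s\ge1-1/\tau\ge3/4$. Take $\zeta_1:=\phi_1$, $\zeta_2:=\phi_2$ and $\zeta_3:=\phi_s$. Let $\zeta_4$ be whichever of $\phi_\pm$ is closer to $\phi_1$, and let $\phi'$ be the other. Divisibility imposes five linear conditions, so some unit $\bm\alpha$ satisfies it. This $\bm\alpha$ annihilates the WV of every process in $\bar S$ and $S_{\btheta}$ except the one at $\phi'$, and so
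\[
\sum_{j\le6}\alpha_j\{\nu_j(\bar S)-\nu_j(S_{\btheta})\}=\frac{p(\phi')}{2(1+\phi')} .
\]
The distances from $\phi'$ to $\zeta_1,\dots,\zeta_4$ are at least $\delta/16$, $3/16$, $3/16$ and $\delta/8$. The claim follows from \eqref{eq:quotient}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:awv}]
We take $c_0\le1/4$, so that $\tau\ge4$, and we decrease $c_0$ as needed. The other constants do not depend on it. Let $S_s$ be the spectrum of the slow process. Then $\langle S_s\rangle=v$, and $S_s(0)=v\tau(1+\phi_s)/\sqrt{\phi_s}$ lies between $2v\tau$ and $3v\tau$.

(i) The residual at $\btheta^f$ is $\bm d:=\bnu(S_s)$, whose entries are positive with sum at most $v$. We claim that $\|\bm d\|^2_{\bOmega}\le Cv$. This is clear for the identity. For the first matrix it follows from Lemma~\ref{lem:weights}, because $S_\pm\ge\max\{1,S_s\}$ gives $(S_s/S_\pm)^2\le S_s$. For the second, $\nu_j(S_\pm)\ge\max\{2^{-j},d_j\}$ gives $V_{jj}(S_\pm)\ge cd_j$, so that $\sum_jd_j^2/V_{jj}\le Cv$.

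The criterion at $\btheta_0$ is therefore at most $Cv$. The variances $\langle S_\pm\rangle$ are bounded, so $V_{jj}(S_\pm)\le C$ for $j\le6$. For all three matrices we thus obtain
\begin{equation}
\max_{j\le6}|\nu_j(\bar S)-\nu_j(S_{\btheta_0})|\le C\sqrt v\le C\sqrt{c_0}\,\delta^2 .
\label{eq:fit}
\end{equation}
For small $c_0$, Lemma~\ref{lem:misfit} excludes a coefficient of $3/4$ or more.

(ii) By (i), $\max S_{\btheta_0}\le49\min S_{\btheta_0}$. Since $1/2\le\nu_1(\bar S)\le C$, \eqref{eq:fit} gives $\nu_1(S_{\btheta_0})\asymp1$ for small $c_0$. Hence
\begin{equation}
c\le S_{\btheta_0}\le C\quad\text{on }[0,4].
\label{eq:flat}
\end{equation}
The bound on the distortion follows from $\bar S(0)\ge2v\tau$. If $2^j\ge\tau$, then $x_j\le4\pi^2/\tau^2$ and $\bar S(x_j)\ge S_s(0)/(1+4\pi^2)$. Lemma~\ref{lem:weights} then gives the bound on the WV.

(iii) Note that $N\le\tau$. Consider first the predictor $X_{1-N}+\dots+X_0$. The WN and the fast process contribute at most $CN$ to its mean squared error. The slow process contributes a sum of $N$ increments over a lag $N$, whose variance is at most
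\[
2vN^2(1-\phi_s^N)\le2vN^3/\tau\le2N .
\]
The filter based on either replicate does at least as well under its own spectrum. By \eqref{eq:close}, its mean squared error is at most $CN$ under both spectra.

Now let $\hat Y$ be the predictor based on $\btheta_0$. Under that model, its variance is at most the variance of the projection of $Y$ on the past of all the component processes. By (i) and \eqref{eq:flat}, the latter is at most $(\sum_{t\ge1}(3/4)^t)^2\langle S_{\btheta_0}\rangle\le C$. Since $S_\pm/S_{\btheta_0}\le Cv\tau$, the true variance of $\hat Y$ is at most $Cv\tau$. The true variance of $Y$ is at least
\[
vN^2\phi_s^N\ge\frac\tau4\Big(1-\frac1\tau\Big)^\tau\ge\frac\tau{16}.
\]
For small $c_0$, the triangle inequality gives $\E(Y-\hat Y)^2\ge\tau/64$. The ratio of the mean squared errors is therefore at least $c\tau/N\ge c\sqrt{v\tau}$.
\end{proof}

For any fixed $\delta$ and $v$, the factors in (ii) and (iii) are unbounded as $\tau$ grows. This remains true if $J$ covers the slow process and $\bm\Theta$ contains both true parameters. The criterion gains more by spending the second AR1 on the small difference between the fast processes than it loses by ignoring the large scales. Taking $v=c_0\delta^4$ and $\tau$ a large constant multiple of $1/v$, the relative WV error exceeds $1/2$ at a scale $2^j\asymp\delta^{-4}$. The range of scales in Proposition~\ref{prop:safe} is therefore sharp up to a constant.

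\begin{Remark}
The example is not caused by a lack of identifiability or by a boundary solution. The zero count in the proof of Lemma~\ref{lem:misfit} shows that the first six WV are injective in $\btheta$, with a Jacobian of full rank, when $\phi_1<\phi_2$. Together with (i), \eqref{eq:fit} and \eqref{eq:flat}, it also shows that $\btheta_0\to\btheta^f$ as $v\to0$ for fixed $\delta$, uniformly in $\tau\ge1/v$. Thus $\btheta_0$ is an interior point for small $v$ if $\bm\Theta$ contains a fixed neighbourhood of $\btheta^f$. We have not optimized $c_0$, and we do not claim that this failure occurs for the device studied in \cite{bakalli}.
\end{Remark}

\section{Conclusions}
\label{sec:conclusion}

In this work we determined how well one time-invariant linear model can represent a near-stationary sensor with WN and Gauss-Markov errors. When the correlation times vary within a given ratio, the worst-case limits on reported uncertainty and on precision are exact functions of this ratio and of the number of states per process. At the original order they are attained by averaging the individual calibrations in suitable coordinates and rescaling. When only the spectra are known to be similar, no gain over a single replicate can be guaranteed before the order is doubled. The AWV target, with the usual weights, can be arbitrarily far from these limits, so it is prudent to check that a pooled model retains the slow processes found in the individual fits. The best constant in Theorem~\ref{thm:gain} and the corresponding limits for time-varying noise models remain open.

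\end{document}
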